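\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
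\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\drift}{drift}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Path regularity of optimal solutions to McKean--Vlasov Pontryagin systems without a Lipschitz decoupling field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
The known path regularity estimates for coupled McKean--Vlasov forward-backward SDEs rest on a Lipschitz decoupling field, which need not exist when the noise is degenerate and the costs are not convex. We remove this hypothesis for Pontryagin systems in which the drift is freely controlled at a uniformly convex cost, the costs are Lipschitz and $C^{1,1}$ in the state, and the volatility is bounded, regular, uncontrolled and possibly degenerate. For every solution that comes from a mean field equilibrium, the process $Z$ is an It\^o process, and it has path regularity of order $1/2$ in $L^p$ for all $p<2$ on every interval $[s,T]$ with $s>0$. The case $p=2$ holds under a bracket condition on the volatility, and its projected version holds up to a logarithm in general. If the initial law has a suitably bounded density, the estimates extend to $s=0$, where they can fail for all $p>2$. For such initial laws we also show that $\eps$-optimal controls are within $O(\sqrt\eps)$ of the optimal one in probability.

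\section{Introduction}\label{sec:intro}

This paper concerns the time regularity of coupled McKean--Vlasov forward-backward stochastic differential equations (MV-FBSDEs) whose decoupling fields may have shocks. Fix $T>0$ and a $d$-dimensional Brownian motion $W$ on a complete probability space $(\Omega,\cF,\PP)$. Let $(\cF_t)_{t\in[0,T]}$ be the completed filtration generated by $W$ and an independent $\sigma$-algebra $\cF_0$. Given $\xi_0\in L^2(\cF_0;\R^n)$, we study the stochastic Pontryagin system
\begin{equation}\label{eq:fbsde}
\begin{aligned}
\dd X_t&=\p_yH(t,X_t,Y_t,\nu_t)\,\dd t+\sigma(t,X_t,\mu_t)\,\dd W_t,\\
\dd Y_t&=-\Big(\p_xH(t,X_t,Y_t,\nu_t)+\sum_{k}D\sigma_k(t,X_t,\mu_t)^*Z^k_t\Big)\dd t+Z_t\,\dd W_t,\\
X_0&=\xi_0,\qquad Y_T=Dg(X_T,\mu_T),\qquad \mu_t=\PP_{X_t},\qquad \nu_t=\PP_{(X_t,Y_t,Z_t)}.
\end{aligned}
\end{equation}
Here $H(t,x,y,\nu)=\min_{a\in\R^n}\{\la a,y\ra+\ell(t,x,a,\nu)\}$, $D$ is the derivative in $x$, and $\sigma_k,Z^k$ are the columns of $\sigma,Z$. Solutions are taken in $\cS^2(\R^n)\times\cS^2(\R^n)\times\cH^2(\R^{n\times d})$.

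The system \eqref{eq:fbsde} is the first order condition of a mean field game. A player who takes the flows $(\mu,\nu)$ as given minimizes over $\alpha'\in\cH^2(\R^n)$ the cost
\begin{equation}\label{eq:cost}
J(\alpha')=\E\Big[\int_0^T\ell(t,X'_t,\alpha'_t,\nu_t)\,\dd t+g(X'_T,\mu_T)\Big],\qquad
\dd X'_t=\alpha'_t\,\dd t+\sigma(t,X'_t,\mu_t)\,\dd W_t,
\end{equation}
with $X'_0=\xi_0$. We call a solution \emph{optimal} if its control $\alpha_t\coloneqq\p_yH(t,X_t,Y_t,\nu_t)$ minimizes $J$. By the stochastic maximum principle (see \cite{CD}), optimal solutions correspond to the equilibria of the game. They also describe the minimizers of the mean field control problems in Corollary \ref{cor:mfc}.

We seek estimates of the form
\begin{equation}\label{eq:modulus}
\|R_\pi(Z)\|_{L^p}\le C|\pi|^{1/2},\qquad
R_\pi(Z)^2\coloneqq\sum_{i}\int_{t_i}^{t_{i+1}}\big(|Z_r-Z_{t_i}|^2+|Z_r-Z_{t_{i+1}}|^2\big)\,\dd r,
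\end{equation}
for all partitions $\pi=\{t_i\}$, where $|\pi|$ is the mesh size. Zhang \cite{Zh} introduced such moduli for decoupled equations with Lipschitz data. They govern the error of time-stepping schemes \cite{Zh,BZ} and enter the a posteriori error bounds for MV-FBSDEs \cite{RSZpost,FG}.

Reisinger, Stockinger and Zhang \cite{RSZ} proved estimates of this type, for all $p\ge2$, for any solution of a Lipschitz MV-FBSDE such that $Y_t=v(t,X_t)$ with $v$ Lipschitz in $x$. Such a decoupling field is available for short horizons, for uniformly elliptic noise \cite{De}, and under convexity or monotonicity in the state variable \cite{CD,RSZ,BMM}. None of these conditions holds for a general mean field game with degenerate noise, even a Lasry--Lions monotone one \cite{LL,CSS}. The value function is then only semiconcave, and its gradient, the natural candidate for $v$, can jump. We are not aware of any estimate of the form \eqref{eq:modulus} in this regime.

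We show that optimality can take the place of the decoupling field. We assume that $\ell$ is uniformly convex in the control, that $\ell$ and $g$ are Lipschitz and $C^{1,1}$ in the state, and that $\sigma$ is bounded and regular; see (H.\ref{H1}). The horizon is arbitrary, and we assume no ellipticity, no convexity in the state, no monotonicity and no uniqueness. Theorem \ref{thm:main} shows that every optimal solution satisfies \eqref{eq:modulus} on $[s,T]$ for all $s>0$ and $p<2$. It gives $p=2$ under a bracket condition that covers additive and scalar noise, and $s=0$ if the initial law has a density dominated by a $W^{1,1}$ function. For these initial laws, Theorem \ref{thm:stab} shows that $\eps$-optimal controls are $O(\sqrt\eps)$-close to $\alpha$ in probability. Proposition \ref{prop:ex} shows that optimality cannot be dropped, and that for $s=0$ the exponent $2$ cannot be exceeded. Our results do not contain those of \cite{RSZ}, which need no variational structure and allow coefficients of linear growth.

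The argument of \cite{RSZ} substitutes $v$ into the forward equation and represents $Z$ through first variation processes, whose coefficients are bounded because $v$ is Lipschitz. In our setting, formally, $Z=D^2u\,\sigma$ for the value function $u$. Thus \eqref{eq:modulus} is an estimate on third derivatives of a function that need not be $C^1$. A second difficulty is that \eqref{eq:fbsde} may have many solutions, so bounds for a regularized system do not automatically apply to the given one.

We treat both difficulties with the Riccati equation for $D^2u$ along optimal trajectories. Semiconcavity makes $Q=C\I_n-D^2u$ positive definite, and the concave function $\tr Q^{1/2}$ then dissipates the third derivatives of $u$. Together with the pointwise bound $|Z|^2\le C\tr Q$, this controls the total variation of the drift of $Z$. A Riccati inequality also holds for second order differences of $u$. We average it over all directions and scales, with a weight centred at the current distance between two trajectories. This gives a stability estimate that identifies the given solution as a limit of regular ones.

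Several ingredients have predecessors. That minimizers are more regular than the value function goes back to Mather's graph theorem \cite{Ma}. Bounds for $|D^2u|^2$ integrated along the optimal flow are known from stochastic Aubry--Mather theory \cite{Go} and from the nonlinear adjoint method \cite{Ev,CG}; see \cite{CGMT,Qi} for that method with degenerate diffusions. The bound on $\E\int q_t^2\,\dd t$ in \eqref{eq:qbounds} is of this kind, and what we add to it are the third order estimates. Following two trajectories at the scale of their distance is an idea from \cite{CDL,CJ}, where the drift has Sobolev regularity. For one-sided Lipschitz drifts and noise that is constant in space, strong uniqueness from almost every initial point is proved in \cite{LS}.

Section \ref{sec:results} contains the statements, and Section \ref{sec:proof} proves the two theorems. The application to mean field control and the examples are treated in Appendices \ref{app:mfc} and \ref{app:ex}.

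\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $(\cdot)^*$ for transposition, $\I_n$ for the identity matrix and $e_1,\dots,e_n$ for the standard basis. The law of $U$ is $\PP_U$, and $\E_t=\E[\,\cdot\mid\cF_t]$. The spaces $\cS^p$ and $\cH^p$ consist of progressively measurable processes, with norms $\|\sup_t|U_t|\|_{L^p}$ and $\|(\int|U_t|^2\dd t)^{1/2}\|_{L^p}$ on the time interval under consideration. The space $\cP_2$ of probability measures with finite second moment carries the Wasserstein distance $\cW_2$. For an It\^o process $U$, we denote the coefficients of $\dd t$ and $\dd W$ by $\drift U$ and $\vol U$, and set
\[
\cV_s(U)\coloneqq\sup_{s\le t\le T}|U_t|+\int_s^T|\drift U_t|\,\dd t+\Big(\int_s^T|\vol U_t|^2\,\dd t\Big)^{1/2}.
\]

\section{Path regularity of optimal solutions}\label{sec:results}

The following conditions on the coefficients are imposed throughout.

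\begin{Assumption}\label{H1}
The functions $\ell:[0,T]\times\R^n\times\R^n\times\cP_2(\R^n\times\R^n\times\R^{n\times d})\to\R$, $\sigma:[0,T]\times\R^n\times\cP_2(\R^n)\to\R^{n\times d}$ and $g:\R^n\times\cP_2(\R^n)\to\R$ are measurable, and have locally Lipschitz derivatives in $(x,a)$. For some $L\ge1$, with the bounds on second derivatives holding for a.e.\ $(x,a)$:
\begin{enumerate}[(1)]
\item $|\ell(t,0,0,\nu)|+|\p_a\ell(t,x,0,\nu)|\le L$, and
\[
L^{-1}\I_n\le\p^2_{aa}\ell\le L\I_n,\qquad|\p^2_{xa}\ell|\le L,\qquad|\p_x\ell|+|\p^2_{xx}\ell|\le L(1+|a|).
\]
\item $|\sigma|+|D\sigma|+|D^2\sigma|+|Dg|+|D^2g|\le L$.
\item For all $t,t'\in[0,T]$, $x\in\R^n$ and $U,V\in L^2(\Omega;\R^n)$,
\[
|\sigma(t',x,\PP_{U+V})-\sigma(t,x,\PP_U)|\le L\big(|t'-t|+\|\E[V\mid U]\|_{L^2}+\|V\|_{L^2}^2\big).
\]
\end{enumerate}
\end{Assumption}

\begin{Remark}
The costs need only be measurable in time and in the measure. Item (3) holds if $\sigma$ is Lipschitz in $t$ and $U\mapsto\sigma(t,x,\PP_U)$ has a bounded Lipschitz Fr\'echet derivative, uniformly in $(t,x)$, because that derivative is a function of $U$. The letters $c,C$ denote positive constants that depend only on $(n,d,T,L)$ and may change from line to line. Further dependence is shown as $C_{(\cdot)}$, and $O(V)$ is a quantity bounded in norm by $CV$.
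\end{Remark}

Two more conditions are used only where stated.

\begin{Assumption}\label{H2}
For all $(t,x,\mu)$ and $k,l$ there is $z\in\R^d$ with $|z|\le L$ and $D\sigma_k\,\sigma_l-D\sigma_l\,\sigma_k=\sigma z$.
\end{Assumption}

\begin{Assumption}\label{H3}
There is $m\in W^{1,1}(\R^n)$ with $\|m\|_{W^{1,1}}\le L$ and $\PP_{\xi_0}(\dd x)\le m(x)\,\dd x$.
\end{Assumption}

After enlarging $L$, (H.\ref{H2}) holds if $\sigma$ does not depend on $x$, if $d=1$, if the fields $\sigma_k$ commute, or if $\sigma\sigma^*$ is uniformly elliptic. Condition (H.\ref{H3}) holds for any density bounded by a multiple of $(1+|x|)^{-n-1}$.

We can now state the main result. For a partition $\pi$, let $\bar Z^\pi_t=(t_{i+1}-t_i)^{-1}\E_{t_i}\int_{t_i}^{t_{i+1}}Z_r\,\dd r$ for $t\in[t_i,t_{i+1})$. This is the $\cH^2$-projection of $Z$ onto adapted step processes.

\begin{Theorem}\label{thm:main}
Suppose (H.\ref{H1}) holds and let $(X,Y,Z)$ be an optimal solution to \eqref{eq:fbsde}. Let either $s\in(0,T)$ and $M=1/s$, or $s=0$ and $M=1$; in the second case assume also (H.\ref{H3}). Then $Z$ agrees $\dd t\otimes\dd\PP$-a.e.\ on $[s,T]$ with an It\^o process, again denoted by $Z$, and:
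\begin{enumerate}[(1)]
\item\label{it:mom} $\sup_{s\le t\le T}\E|Z_t|^2+\E\int_s^T|Z_t|^4\,\dd t\le CM$, and for $s\le t\le t'\le T$,
\[
\E\Big[\sup_{t\le r\le t'}\big(|X_r-X_t|^2+|Y_r-Y_t|^2\big)\Big]\le CM|t'-t|.
\]
\item\label{it:p} For every $p\in[1,2)$ and every partition $\pi$ of $[s,T]$,
\begin{gather}
\|\cV_s(Z)\|_{L^p}\le C_{(p)}M^{1/2},\qquad \|R_\pi(Z)\|_{L^p}\le C_{(p)}M^{1/2}|\pi|^{1/2},\label{eq:mainp}\\
\E\int_s^T|Z_t-\bar Z^\pi_t|^2\,\dd t\le CM|\pi|\log(e+1/|\pi|).\label{eq:mainlog}
\end{gather}
\item\label{it:2} If (H.\ref{H2}) also holds, then \eqref{eq:mainp} holds for $p=2$, and \eqref{eq:mainlog} holds without the logarithm.
\end{enumerate}
\end{Theorem}

The proof also yields a growth estimate for the non-convex functional $J$ around its minimizer. For controls $\alpha',\alpha$ with states $X',X$, let
\[
\dist_s(\alpha',\alpha)\coloneqq\sup_{s\le t\le T}|X'_t-X_t|+\Big(\int_s^T|\alpha'_t-\alpha_t|^2\,\dd t\Big)^{1/2}.
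\]

\begin{Theorem}\label{thm:stab}
Suppose (H.\ref{H1}) and (H.\ref{H3}) hold, and let $\alpha$ be the control of an optimal solution. There is $\gamma\in(0,1]$, depending only on $(n,d,T,L)$, such that for all $\eps,\lambda>0$ and all $\alpha'\in\cH^2$ with $J(\alpha')\le J(\alpha)+\eps$,
\begin{equation}\label{eq:stab}
\PP\big(\dist_0(\alpha',\alpha)>\lambda\sqrt\eps\big)\le C\lambda^{-\gamma},\qquad
\E\big[\dist_0(\alpha',\alpha)^2\big]\le C(\eps+\eps^{\gamma/3}).
\end{equation}
\end{Theorem}

We next consider mean field control. Let $\sigma=\sigma(t,x)$ and
\[
\cJ(\alpha')=\E\int_0^T\ell_0(t,X'_t,\alpha'_t)\,\dd t+\int_0^T\Phi(t,\PP_{X'_t})\,\dd t+\Psi(\PP_{X'_T}),
\]
where $\Phi$ is measurable and $\Phi(\cdot,\delta_0)$ is integrable. We say that $g$ is a linear derivative of $\Psi$ if $\Psi(\mu')-\Psi(\mu)=\int_0^1\!\int g(x,\mu+r(\mu'-\mu))\,(\mu'-\mu)(\dd x)\,\dd r$ for all $\mu,\mu'\in\cP_2(\R^n)$.

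\begin{Corollary}\label{cor:mfc}
Let $f(t,\cdot)$ and $g$ be linear derivatives of $\Phi(t,\cdot)$ and $\Psi$. Suppose that $(\ell_0+f,\sigma,g)$ satisfies (H.\ref{H1}), and that $Df$ and $Dg$ are $L$-Lipschitz in the measure for $\cW_2$. Let $\alpha$ minimize $\cJ$ over $\cH^2$.
\begin{enumerate}[(1)]
\item The state and adjoint processes of $\alpha$ form an optimal solution to \eqref{eq:fbsde} with $\ell=\ell_0+f$, so Theorem \ref{thm:main} applies to them.
\item Assume also (H.\ref{H3}), that $\Phi(t,\cdot)$ and $\Psi$ are convex along mixtures of measures, and that $|\p_a\ell_0(t,x,a)-\p_a\ell_0(t',x,a)|\le L(1+|a|)|t-t'|^{1/2}$. Let $\alpha^\pi$ minimize $\cJ$, up to an error $|\pi|$, among the controls that are constant on the intervals of a partition $\pi$ of $[0,T]$. Then \eqref{eq:stab} holds with $\alpha'=\alpha^\pi$ and $\eps=|\pi|$.
\end{enumerate}
\end{Corollary}

\begin{Remark}
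Item (2) says that optimal piecewise constant controls converge with order $1/2$ in probability. Its convexity assumption is Lasry--Lions monotonicity of $f$ and $g$. It is automatic without mean field interaction, and it imposes no convexity in $x$. The convergence of these controls was studied in \cite{RSZmfc} for linear-convex problems, where order $1/4$ in $\cH^2$ is obtained.
\end{Remark}

The last result shows that Theorem \ref{thm:main} covers solutions with no Lipschitz decoupling field, and that several of its restrictions are necessary.

\begin{Proposition}\label{prop:ex}
There are examples with $T=4$, $d=1$, $\ell=|a|^2/2$ and smooth functions $\sigma(x),g(x)$ satisfying (H.\ref{H1}) and (H.\ref{H2}), with the following properties.
\begin{enumerate}[(1)]
\item With $n=1$ and (H.\ref{H3}), there is a non-optimal solution such that $\E|Z_t|^2\to\infty$ as $t\uparrow1$. For each $s<1$ it satisfies $\E\int_s^T|Z_t-\bar Z^\pi_t|^2\dd t\ge c|\pi|^{1/2}$ along a sequence of partitions with $|\pi|\to0$.
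\item With $n=2$ and (H.\ref{H3}), there is an optimal solution such that $Y_t$ is not a Lipschitz function of $X_t$ for any $t\in[0,1]$. For every $p>2$ and every partition $\pi$ of $[0,T]$,
\[
\|Z_0\|_{L^p}=\|R_\pi(Z)\|_{L^p}=\E\int_0^T|Z_t|^{2p}\,\dd t=\lim_{h\downarrow0}h^{-1/2}\|Y_h-Y_0\|_{L^p}=\infty .
\]
\item With $n=2$ and a bounded $\xi_0$, there is an optimal solution such that $\limsup_{t\downarrow0}t\log(1/t)\,\E|Z_t|^2>0$.
\end{enumerate}
\end{Proposition}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:stab}}\label{sec:proof}

Fix an optimal solution. We freeze its flows $(\mu,\nu)$ and drop them from the notation, so that \eqref{eq:fbsde} becomes an FBSDE with time-dependent coefficients. Let $J_s(\xi,\alpha')$ be the cost \eqref{eq:cost} on $[s,T]$ when the state starts from $\xi\in L^2(\cF_s;\R^n)$.

The minimizer in the definition of $H$ is $\hat a=\p_yH$, and
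\begin{equation}\label{eq:foc}
y+\p_a\ell(t,x,\hat a)=0,\qquad\p_xH(t,x,y)=\p_x\ell(t,x,\hat a).
\end{equation}
Hence $\p_yH$ is Lipschitz in $(x,y)$, and $|\p_xH|+|\p_yH|\le C(1+|y|)$. If $\ell$ is smooth in $(x,a)$, then $-\p^2_{yy}H=(\p^2_{aa}\ell)^{-1}$ and all second derivatives of $H$ are $O(1+|y|)$.

\begin{Lemma}\label{lem:basic}
Let $(X,Y,Z)$ solve the frozen FBSDE on $[s,T]$, and let $\alpha_t=\p_yH(t,X_t,Y_t)$. Then $|Y_t|\le K$ for a constant $K=K(n,d,T,L)$, and $|\alpha_t|+\E_t\int_t^T|Z_r|^2\dd r\le C$. Moreover, for all $\xi\in L^2(\cF_s;\R^n)$ and $\alpha'\in\cH^2$,
\begin{equation}\label{eq:expand}
\big|J_s(\xi,\alpha')-J_s(X_s,\alpha)-\E\la Y_s,\xi-X_s\ra\big|\le C\big(\|\xi-X_s\|_{L^2}^2+\|\alpha'-\alpha\|_{\cH^2}^2\big).
\end{equation}
\end{Lemma}

\begin{proof}
The terminal value of $Y$ is bounded and its drift is $O(1+|Y|+|Z|)$. The first bounds follow from It\^o's formula for $e^{Ct}|Y_t|^2$.

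Let $X'$ be the state of $(\xi,\alpha')$ and $\Delta=X'-X$. By \eqref{eq:foc} and It\^o's formula for $\la Y,\Delta\ra$, the expression inside the absolute value in \eqref{eq:expand} equals
\begin{align*}
&\E\big[g(X'_T)-g(X_T)-\la Dg,\Delta_T\ra\big]+\E\int_s^T\sum_k\la Z^k,\sigma_k(t,X')-\sigma_k(t,X)-D\sigma_k\Delta\ra\,\dd t\\
&\quad+\E\int_s^T\big[\ell(t,X',\alpha')-\ell(t,X,\alpha)-\la\p_x\ell,\Delta\ra-\la\p_a\ell,\alpha'-\alpha\ra\big]\dd t,
\end{align*}
with all derivatives evaluated along $(X,\alpha)$. In the last integrand, expand first in $a$, and then in $x$ at the bounded value $\alpha_t$. This shows that it is $O(|\Delta|^2+|\alpha'-\alpha|^2)$. Put $\bar\Delta_t=\sup_{s\le r\le t}|\Delta_r|$. Since $\E_t\int_t^T|Z_r|\dd r\le C$, integration by parts gives $\E\int_s^T|Z_t|\bar\Delta_t^2\,\dd t\le C\E\bar\Delta_T^2$. The usual SDE estimate for $\E\bar\Delta_T^2$ completes the proof.
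\end{proof}

As $\alpha$ and $\sigma$ are bounded, (H.\ref{H1})(3) with $U=X_t$ and $V=X_{t'}-X_t$, $t\le t'$, shows that the frozen $\sigma$ is $C$-Lipschitz in time.

We now regularize. For $\eta\in(0,1]$, mollify $\ell,g,\sigma$ in $(x,a)$ at radius $\eta$, and append the $n$ columns of $\eta\I_n$ to $\sigma$. The new columns are driven by an auxiliary Brownian motion on a product extension of $\Omega$. The regularized data satisfy (H.\ref{H1})(1)--(2) and the Lipschitz bound in time, with $C$ in place of $L$. They also inherit (H.\ref{H2}). Indeed, mollification changes $\sigma$ and $D\sigma$ by $O(\eta)$, brackets involving a new column are $O(\eta)$, and every vector of size $O(\eta)$ is a bounded combination of the new columns.

For a given control, the original and regularized states differ by $O(\eta)$ in $\cS^2$. Hence the regularized cost satisfies
\begin{equation}\label{eq:Jeta}
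|J^\eta_s(\xi,\alpha')-J_s(\xi,\alpha')|\le C\eta(1+\|\alpha'\|_{\cH^2}).
\end{equation}
Conditioning on the auxiliary Brownian motion shows that $\alpha$ still minimizes $J$ on the extended space.

\emph{From here to the end of the proof of Proposition \ref{prop:stab}, all coefficients and processes refer to the regularized problem, and $W$ includes the auxiliary components. The constants $c,C$ do not depend on $\eta$.} Let $\cA=\frac12\tr(\sigma\sigma^*D^2)$ and consider
\begin{equation}\label{eq:hjb}
\p_tu+\cA u+H(t,x,Du)=0,\qquad u(T,\cdot)=g.
\end{equation}
First replace $H(t,x,y)$ by $H(t,x,\chi(y))$, where $\chi$ is smooth and compactly supported, $|\chi(y)|\le|y|$, and $\chi(y)=y$ for $|y|\le K+1$. The equation is then uniformly parabolic, with a globally Lipschitz nonlinearity that is smooth in $(x,y)$. Picard iteration in Duhamel's formula and the usual bootstrap give a solution whose spatial derivatives of all positive orders are bounded and Lipschitz in $t$. Along the associated diffusion, $Du$ solves a backward equation with the growth used in Lemma \ref{lem:basic}. Thus $|Du|\le K$, and $u$ solves \eqref{eq:hjb}.

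Set $b(t,x)=\p_yH(t,x,Du(t,x))$ and
\[
\cG(t,x,a)=\ell(t,x,a)+\la a,Du(t,x)\ra-H(t,x,Du(t,x))\ge c|a-b(t,x)|^2 .
\]
If $X'$ is the state of $(\xi,\alpha')$, It\^o's formula gives
\begin{equation}\label{eq:verif}
J^\eta_s(\xi,\alpha')-\E u(s,\xi)=\E\int_s^T\cG(t,X'_t,\alpha'_t)\,\dd t .
\end{equation}
So the solutions of $\dd X=b(t,X)\dd t+\sigma(t,X)\dd W$, which we call \emph{optimal trajectories}, have cost $\E u(s,X_s)$. Together with $Y=Du(t,X)$ and $Z=(D^2u\,\sigma)(t,X)$, they solve the regularized FBSDE. Applying \eqref{eq:expand} with deterministic initial values and $\alpha'=\alpha$ gives $u(s,x+\zeta)\le u(s,x)+\la Du(s,x),\zeta\ra+C|\zeta|^2$. Therefore
\begin{equation}\label{eq:semi}
D^2u\le\kappa\I_n\quad\text{for some }\kappa=\kappa(n,d,T,L)>0 .
\end{equation}

The next proposition contains the third order estimates.

\begin{Proposition}\label{prop:reg}
Let $X$ be an optimal trajectory on $[s_0,T]$, and set $Q_t=(\kappa+1)\I_n-D^2u(t,X_t)$ and $q_t=\tr Q_t$. Then $\E q_s\le C/(s-s_0)$ for $s>s_0$. For $s\in[s_0,T)$ and $p\in[1,2)$,
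\begin{gather}
\sup_{s\le t\le T}\E|Z_t|^2+\E\int_s^T\big(|Z_t|^4+|\drift Z_t|^{8/7}\big)\dd t\le C\,\E q_s,\label{eq:reg1}\\
\|\cV_s(Z)\|_{L^p}\le C(2-p)^{-1/p}(\E q_s)^{1/2}.\label{eq:reg2}
\end{gather}
Under (H.\ref{H2}), also $\|\cV_s(Z)\|_{L^2}\le C(\E q_s)^{1/2}$.
\end{Proposition}

\begin{proof}
For fixed $\eta$ all integrands below are bounded, so all stochastic integrals are martingales. Note that $Q\ge\I_n$ by \eqref{eq:semi}.

\emph{Step 1: a pointwise bound for $Z$.} Let $S=\cA u$. The chain rule gives
\begin{align*}
\p_tS&=\cA\p_tu+\sum_k\la\p_t\sigma_k,D^2u\,\sigma_k\ra,\qquad
\p_iS=\cA\p_iu+\sum_k\la\p_i\sigma_k,D^2u\,\sigma_k\ra,\\
\cA[H(t,\cdot,Du)]&=\la b,\cA Du\ra+O(1+|D^2u\,\sigma|^2).
\end{align*}
Applying $\cA$ to \eqref{eq:hjb}, we obtain $\p_tS+\cA S+\la b,DS\ra=O(1+|D^2u\,\sigma|^2)$. Integrate this along the optimal trajectory started from an arbitrary point $(t,x)$. Since $|\cA g|\le C$ and $\E\int|Z|^2\dd r\le C$ by Lemma \ref{lem:basic}, we get $|S|\le C$. Hence $\sum_k\sigma_k^*Q\sigma_k\le C$. As $|Q\sigma_k|^2\le q\,\sigma_k^*Q\sigma_k$, it follows that
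\begin{equation}\label{eq:Zq}
|Z_t|^2\le Cq_t .
\end{equation}

\emph{Step 2: dissipation.} Along $X$, put $P=D^2u$, $\Lambda_l=\sum_j\sigma_l^j\,\p_jD^2u$ and $G=-\p_{yy}^2H$, so that $c\I_n\le G\le C\I_n$. Differentiating \eqref{eq:hjb} twice yields
\begin{equation}\label{eq:riccati}
\dd P=\Big(PGP-\sum_l(D\sigma_l^*\Lambda_l+\Lambda_lD\sigma_l)+O(q)\Big)\dd t+\sum_l\Lambda_l\,\dd W^l .
\end{equation}
We compute the drift of $\tr Q^{1/2}$ in an eigenbasis of $Q$, with eigenvalues $q_i\ge1$. The first derivative of $\tr Q^{1/2}$ is $\frac12Q^{-1/2}$. Its second derivative in a symmetric direction $\Lambda$ is $-\frac12\sum_{i,j}\Lambda_{ij}^2/\omega_{ij}$, where
\[
\omega_{ij}=\sqrt{q_iq_j}\,(\sqrt{q_i}+\sqrt{q_j}),\qquad\omega_{ij}\le2q^{3/2},\qquad\omega_{ij}/q_j\le2q .
\]
Also, $\tr(Q^{-1/2}PGP)\ge c\sum_i(q_i-\kappa-1)^2q_i^{-1/2}\ge cq^{3/2}-C$. Therefore
\[
\drift\tr Q^{1/2}\le-cq^{3/2}+Cq+\sum_{l,i,j}\Big(C\frac{|(\Lambda_l)_{ij}|}{\sqrt{q_j}}-\frac{(\Lambda_l)_{ij}^2}{4\omega_{ij}}\Big).
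\]
By Young's inequality each summand is at most $Cq-(\Lambda_l)_{ij}^2/(8\omega_{ij})$. Thus
\begin{equation}\label{eq:diss}
\drift\tr Q^{1/2}\le C-c\cD,\qquad\cD\coloneqq q^{3/2}+q^{-3/2}|\Lambda|^2\ge|\Lambda| .
\end{equation}
In particular, for every stopping time $\tau$ with values in $[s_0,T]$,
\begin{equation}\label{eq:potential}
\E_\tau\int_\tau^T\cD_t\,\dd t\le Cq_\tau^{1/2}.
\end{equation}
By \eqref{eq:riccati}, $\drift q\le C-cq^2+C|\Lambda|$. For a large constant $C_1$, the process $\psi=q+C_1\tr Q^{1/2}$ therefore satisfies $q\le\psi\le Cq$ and $\drift\psi\le C-c(q^2+\cD)$. Hence $\frac{\dd}{\dd t}\E\psi_t\le C-c(\E\psi_t)^2$, which gives $\E q_s\le C/(s-s_0)$. Moreover, $\psi_t+C(T-t)$ is a nonnegative supermartingale, and
\begin{equation}\label{eq:qbounds}
\sup_{s\le t\le T}\E q_t+\E\int_s^T(q_t^2+\cD_t)\,\dd t+\sup_{\lambda>0}\lambda\,\PP\Big(\sup_{s\le t\le T}q_t>\lambda\Big)\le C\,\E q_s .
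\end{equation}

\emph{Step 3: the dynamics of $Z$.} The process $\sigma_k(t,X_t)$ has bounded drift, and its $l$-th volatility is $D\sigma_k\,\sigma_l$. From $Z^k=P\sigma_k$ and \eqref{eq:riccati} we obtain $\dd Z^k=A_k\,\dd t+\sum_l\Gamma_{kl}\,\dd W^l$, where
\begin{equation}\label{eq:AGamma}
\begin{aligned}
\Gamma_{kl}&=\Lambda_l\sigma_k+O(q),\\
A_k&=PGZ^k-\sum_lD\sigma_l^*\Lambda_l\sigma_k+\sum_l\Lambda_l(D\sigma_k\,\sigma_l-D\sigma_l\,\sigma_k)+O(q).
\end{aligned}
\end{equation}
By \eqref{eq:Zq}, $|A|\le C(q^{3/2}+|\Lambda|)\le C\cD$. Young's inequality gives $|\Lambda|^{8/7}\le q^{-3/2}|\Lambda|^2+q^2$, so \eqref{eq:reg1} follows from \eqref{eq:Zq} and \eqref{eq:qbounds}.

Let $U=\sup_{s\le t\le T}q_t^{1/2}$. The tail bound in \eqref{eq:qbounds} gives $\|U\|_{L^p}\le C(2-p)^{-1/p}(\E q_s)^{1/2}$. We use Garsia's lemma \cite[Chapter VI]{DM}: if $V$ is continuous, adapted and nondecreasing, $V_s=0$, and $\E_\tau[V_T-V_\tau]\le\E_\tau U$ for all stopping times $\tau$, then $\|V_T\|_{L^p}\le p\|U\|_{L^p}$. By \eqref{eq:potential}, it yields $\|\int_s^T|A_t|\dd t\|_{L^p}\le C\|U\|_{L^p}$. Since $\sup_t|Z_t|\le CU$, the supremum of the martingale part of $Z$ obeys the same bound. The Burkholder--Davis--Gundy inequality now gives \eqref{eq:reg2}.

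\emph{Step 4: the case $p=2$.} Under (H.\ref{H2}), \eqref{eq:AGamma} gives $|A|\le C(q^{3/2}+|\Gamma|)$. By It\^o's formula for $|Z|^2$, \eqref{eq:Zq} and \eqref{eq:qbounds},
\[
\E\int_s^T|\Gamma|^2\dd t\le\E|Z_T|^2+C\,\E\int_s^T\big(q^2+q^{1/2}|\Gamma|\big)\dd t\le C\,\E q_s+\frac12\E\int_s^T|\Gamma|^2\dd t .
\]
Furthermore, by \eqref{eq:potential},
\[
\E\Big(\int_s^Tq_t^{3/2}\dd t\Big)^2=2\,\E\int_s^Tq_t^{3/2}\,\E_t\Big[\int_t^Tq_r^{3/2}\dd r\Big]\dd t\le C\,\E\int_s^Tq_t^2\,\dd t\le C\,\E q_s .
\]
These two bounds control $\int_s^T|A_t|\dd t$ in $L^2$. Doob's inequality and \eqref{eq:reg1} then control $\sup_t|Z_t|$.
\end{proof}

We turn to stability. Define
\begin{align*}
B(t,x,\zeta)&=u(t,x)+\la Du(t,x),\zeta\ra-u(t,x+\zeta)+\tfrac\kappa2|\zeta|^2,\\
N_r(t,x)&=1+r^{-2}\sup_{|\zeta|\le r}B(t,x,\zeta).
\end{align*}
By \eqref{eq:semi}, $B$ is convex and nonnegative in $\zeta$, and it vanishes at $\zeta=0$. It is important that the following estimate involves $N_r$ only at scales $r\ge\delta$.

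\begin{Proposition}\label{prop:stab}
There is $\theta=\theta(n,d,T,L)\in(0,1]$ with the following property. Let $X$ be the optimal trajectory started from $\xi\in L^2(\cF_s;\R^n)$ at time $s$, and let $\alpha_t=b(t,X_t)$. Let $\alpha'\in\cH^2$, with state started from the same $\xi$, satisfy $J^\eta_s(\xi,\alpha')\le\E u(s,\xi)+\eps$. Then for all $\delta>0$ and $\lambda\ge1$,
\begin{equation}\label{eq:stabeta}
\PP\big(\dist_s(\alpha',\alpha)>3\lambda\delta\big)\le\frac{C\eps}{\delta^2}+C\,\E\Big[1\wedge\lambda^{-\theta}\sum_{j\ge0}2^{-\theta j}N_{2^j\delta}(s,\xi)\Big].
\end{equation}
\end{Proposition}

\begin{proof}
Until $\theta$ is fixed in Step 3, the constants are uniform in $\theta\in(0,1]$.

\emph{Step 1: a Riccati inequality for differences.} For $z\in\R^n\setminus\{0\}$, let $\zeta_t=\zeta_t(z)$ solve
\[
\dd\zeta_t=\big(\sigma(t,X_t+\zeta_t)-\sigma(t,X_t)\big)\dd W_t,\qquad\zeta_s=z .
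\]
The coefficient is progressively measurable, vanishes at $\zeta=0$, and has bounded derivatives of all orders in $\zeta$. Hence $z\mapsto\zeta_t(z)$ has a version that is a flow of diffeomorphisms of $\R^n$ fixing the origin \cite[Section 4.6]{Ku}. By It\^o's formula, $\log|\zeta_t|$ and $\log\det D_z\zeta_t$ have drift and volatility $O(1)$.

The process $\hat X=X+\zeta$ is a state process for the control $\alpha$. By \eqref{eq:hjb} and \eqref{eq:foc},
\begin{align*}
\drift u(t,X)&=-\ell(t,X,\alpha),\qquad\drift u(t,\hat X)=\cG(t,\hat X,\alpha)-\ell(t,\hat X,\alpha),\\
\drift\la Y,\zeta\ra&=-\la\p_x\ell(t,X,\alpha),\zeta\ra+O(|Z||\zeta|^2).
\end{align*}
Thus $B_t=B(t,X_t,\zeta_t)$ satisfies
\[
\drift B\le C(1+|Z|)|\zeta|^2-c|b(t,\hat X)-b(t,X)|^2 .
\]
On the other hand, convexity and the identity $Du=-\p_a\ell(t,x,b)$ give
\[
B\le\la D_\zeta B,\zeta\ra\le C|\zeta|\big(|b(t,\hat X)-b(t,X)|+|\zeta|\big).
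\]
Combining the two bounds, we find that $\tilde\beta=B/|\zeta|^2$ satisfies
\[
\drift\tilde\beta\le-c\tilde\beta^2+C\big(1+|Z|+\tilde\beta+|\vol\tilde\beta|\big).
\]
To absorb $|Z|$, define
\[
\beta_t(\zeta)=B(t,X_t,\zeta)/|\zeta|^2+1+K^2-|Y_t|^2\ge1 .
\]
The process $|Y|^2$ has drift $|Z|^2+O(1+|Z|)$ and volatility $O(|Z|)$. Hence $\beta=\beta_t(\zeta_t)$ satisfies $\drift\beta\le C-c\beta^2+C|\vol\beta|$.

Finally, let $\varphi=\beta+\beta^{1/2}$. Its It\^o correction is $-\frac18\beta^{-3/2}|\vol\beta|^2$. This absorbs any fixed multiple of $|\vol\beta|$ at the price of a multiple of $\beta^{3/2}$. So for every constant $C_2$,
\begin{equation}\label{eq:phi}
\drift\varphi+C_2|\vol\varphi|\le C_{(C_2)}-c\beta^2 .
\end{equation}

\emph{Step 2: the weight.} Let $X'$ be the state of $\alpha'$, and set
\[
\rho_t=\big(\delta^2+|X'_t-X_t|^2\big)^{1/2},\qquad a_t=\alpha'_t-b(t,X'_t),\qquad\Theta_t=|b(t,X'_t)-b(t,X_t)|/\rho_t .
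\]
Then $|\alpha'-\alpha|\le|a|+\rho\Theta$. Hence $\log\rho$ has volatility $O(1)$ and drift at most $|a|/\delta+\Theta+C$. Define
\[
w(\zeta,\rho)=\frac{|\zeta|^2}{\delta^2+|\zeta|^2}\cdot\frac{\rho^{2\theta}|\zeta|^\theta}{(\rho^2+|\zeta|^2)^\theta}.
\]
As a function of $(\log|\zeta|,\log\rho)$, $\log w$ has bounded first and second derivatives, and its derivative in $\log\rho$ lies in $[0,2\theta]$. Put
\[
E_t=\exp\Big(-C_3(t-s)-\frac{2\theta}\delta\int_s^t|a_r|\,\dd r\Big),\qquad
F_t=E_t\,w(\zeta_t,\rho_t)\,|\zeta_t|^{-n}\det D_z\zeta_t .
\]
Then $\vol F=O(F)$ and $\drift F\le(2\theta\Theta+C-C_3)F$. Since $1\le\beta\le\varphi\le2\beta$, \eqref{eq:phi} shows that, for $C_3$ large,
\begin{equation}\label{eq:phiF}
\drift(\varphi F)\le\big(-c\beta^2+4\theta\Theta\beta\big)F .
\end{equation}

\emph{Step 3: averaging over $z$.} For a function $h\ge0$, write $[h]_t=\int h(\zeta)w(\zeta,\rho_t)|\zeta|^{-n}\dd\zeta$. A change of variables gives $\int h(\zeta_t)F_t\,\dd z=E_t[h]_t$. We claim that
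\begin{equation}\label{eq:averages}
[1]_t\le C\theta^{-1}\rho_t^\theta,\qquad\rho_t^\theta\le C[\beta_t]_t,\qquad\rho_t^\theta\Theta_t^2\le C[\beta_t^2]_t .
\end{equation}
The first bound follows from $w\le\min(|\zeta|^\theta,\rho^{2\theta}|\zeta|^{-\theta})$. On the annulus $\mathcal R=\{\rho\le|\zeta|\le3\rho\}$ we have $w\ge c\rho^\theta$, which gives the second.

For the third, note that the convex function $B(t,X_t,\cdot)$ attains its maximum over $\{|\zeta|\le2\rho\}$ at a boundary point. Its value there is at most its average over the ball of radius $\rho$ around that point, and this ball lies in $\mathcal R$. Since $B\ge0$ and $|X'-X|\le\rho$,
\[
|D_\zeta B(t,X,X'-X)|\le\rho^{-1}\sup_{|\zeta|\le2\rho}B(t,X,\zeta)\le C\rho^{1-n}\int_{\mathcal R}\beta_t(\zeta)\,\dd\zeta .
\]
As $\p_yH$ is Lipschitz, this gives $\Theta\le C\rho^{-n}\int_{\mathcal R}\beta_t\,\dd\zeta$. The Cauchy--Schwarz inequality then proves the third bound.

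It follows from \eqref{eq:averages} that
\[
4\theta\Theta_t[\beta_t]_t\le4\theta\Theta_t[1]_t^{1/2}[\beta_t^2]_t^{1/2}\le C\theta^{1/2}[\beta_t^2]_t .
\]
Fix $\theta$ so that $C\theta^{1/2}$ is at most half the constant $c$ in \eqref{eq:phiF}. Let $\tau=\inf\{t:\int_s^t|a_r|^2\dd r\ge\delta^2\}\wedge T$, so that $c\le E_t\le1$ on $[s,\tau]$. For a stopping time $\tau'\in[s,\tau]$, localization and Fatou's lemma in \eqref{eq:phiF} give, for each $z$,
\[
\E_s\Big[(\varphi F)_{\tau'}+c\int_s^{\tau'}\beta^2F\,\dd t\Big]\le(\varphi F)_s+4\theta\,\E_s\int_s^{\tau'}\Theta\beta F\,\dd t .
\]
Integrate in $z$. The last term has a finite integral, because $\beta$ and $\Theta$ are bounded for fixed $\eta$, so it can be absorbed on the left. Using \eqref{eq:averages} again, we obtain
\begin{equation}\label{eq:rho}
\E_s\Big[\rho_{\tau'}^\theta+\int_s^{\tau'}\rho_t^\theta\Theta_t^2\,\dd t\Big]\le C[\beta_s]_s .
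\end{equation}

\emph{Step 4: conclusion.} At time $s$ we have $\rho_s=\delta$. If $2^{j-1}\delta<|\zeta|\le2^j\delta$ with $j\ge1$, then $\beta_s(\zeta)\le CN_{2^j\delta}(s,\xi)$ and $w\le C\delta^\theta2^{-\theta j}$. If $|\zeta|\le\delta$, convexity gives $\beta_s(\zeta)\le C(\delta/|\zeta|)N_\delta(s,\xi)$, while $w\le\delta^\theta(|\zeta|/\delta)^2$. Hence
\[
[\beta_s]_s\le C\delta^\theta\Sigma,\qquad\Sigma\coloneqq\sum_{j\ge0}2^{-\theta j}N_{2^j\delta}(s,\xi).
\]
Apply \eqref{eq:rho} with $\tau'=\tau$ and with $\tau'=\tau\wedge\inf\{t\ge s:\rho_t\ge\lambda\delta\}$. Outside an event of $\cF_s$-conditional probability at most $C\lambda^{-\theta}\Sigma$,
\[
\sup_{s\le t\le\tau}\rho_t\le\lambda\delta\qquad\text{and}\qquad\int_s^\tau\rho_t^\theta\Theta_t^2\,\dd t\le(\lambda\delta)^\theta ,
\]
and hence $\int_s^\tau\rho_t^2\Theta_t^2\,\dd t\le(\lambda\delta)^2$. By \eqref{eq:verif}, $\PP(\int_s^T|a_t|^2\dd t\ge\delta^2)\le C\eps/\delta^2$. Outside both exceptional events, $\tau=T$ and $\dist_s(\alpha',\alpha)\le\lambda\delta+\delta+\lambda\delta\le3\lambda\delta$.
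\end{proof}

\emph{From now on, $(X,Y,Z)$ and $\alpha$ again denote the given optimal solution and its control.} The functions $u,b,B,N_r$ remain those of the regularized problem.

Let $\alpha'$ be any control, with state $X'$ in the original dynamics. Follow $\alpha'$ up to time $s$, and then use the control of the regularized optimal trajectory started from $X'_s$. Optimality of $\alpha$ and \eqref{eq:Jeta} give
\begin{equation}\label{eq:dpp}
J(\alpha)\le\E\Big[\int_0^s\ell(t,X'_t,\alpha'_t)\,\dd t+u(s,X'_s)\Big]+C\eta .
\end{equation}
Taking $\alpha'=\alpha$, and using \eqref{eq:Jeta} and \eqref{eq:verif} for the reverse inequality, we get
\begin{equation}\label{eq:near}
|J_s(X_s,\alpha)-\E u(s,X_s)|+|J^\eta_s(X_s,\alpha)-\E u(s,X_s)|\le C\eta .
\end{equation}
The next lemma bounds the right-hand side of \eqref{eq:stabeta} along the given solution.

\begin{Lemma}\label{lem:N}
\begin{enumerate}[(1)]
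\item Under (H.\ref{H3}), $\E N_r(0,\xi_0)\le C$ for all $r>0$, and $\E|D^2u(0,\xi_0)|\le C$.
\item For any $\xi_0$, any $s\in(0,T)$ and any $r\ge\sqrt\eta$, we have $\E[N_r(s,X_s)^{1/3}]\le C_{(s)}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) Let $v\in\R^n$. As $B\ge0$, we may replace $\PP_{\xi_0}$ by $m\,\dd x$. A translation then gives
\begin{align*}
&\E[B(0,\xi_0,v)+B(0,\xi_0,-v)]\\
&\qquad\le\kappa|v|^2\!\int m\,\dd x+\int\big(m(x+v)-m(x)\big)\big(u(0,x+v)-u(0,x)\big)\dd x\le C|v|^2 .
\end{align*}
The convex hull of the points $\pm\sqrt n\,re_i$ contains the ball of radius $r$, which proves the first bound. Dividing by $|v|^2$ and letting $v\to0$ along $e_i$ gives $\E[\kappa-\p^2_{ii}u(0,\xi_0)]\le C$. The second bound follows from this and \eqref{eq:semi}.

(2) For $h\in(0,s]$ and $v\in\R^n$, let $X^\pm$ be the states of $\alpha^\pm=\alpha\pm h^{-1}v\mathbf 1_{[s-h,s]}$, and let $\Delta^\pm=X^\pm-X$. Standard estimates give $\|\Delta^\pm\|_{\cS^4}\le C|v|$ and $\E|\Delta^\pm_s\mp v|^2\le Ch|v|^2$. The sum $\Delta^++\Delta^-$ has no drift, and its volatility is $O(|\Delta^++\Delta^-|+|\Delta^+|^2+|\Delta^-|^2)$. Gronwall's lemma gives $\|\Delta^+_s+\Delta^-_s\|_{L^2}\le C|v|^2$.

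By \eqref{eq:expand} at time $0$, $J(\alpha^\pm)\le J(\alpha)+C|v|^2/h$. Combine this with \eqref{eq:dpp} for $\alpha^\pm$, and then use \eqref{eq:expand} at time $s$ and \eqref{eq:near}:
\begin{align*}
\E u(s,X^\pm_s)&\ge J_s(X^\pm_s,\alpha)-C(|v|^2/h+\eta)\\
&\ge\E u(s,X_s)+\E\la Y_s,\Delta^\pm_s\ra-C(|v|^2/h+\eta).
\end{align*}
Add the two inequalities. Since $Y_s$ and $Du$ are bounded, the first order terms contribute $O(|v|^2)$, and we obtain
\[
\E\big[B(s,X_s,\Delta_s^+)+B(s,X_s,\Delta_s^-)\big]\le C(|v|^2/h+\eta).
\]
Take $v=2\sqrt n\,re_i$ for $i=1,\dots,n$. With probability at least $1-Ch$, each of the resulting $2n$ points $\Delta^\pm_s$ lies within distance $r$ of the corresponding $\pm v$. Their convex hull then has support function at least $r$ on the unit sphere, so it contains the ball of radius $r$. By convexity of $B$ and $\eta\le r^2$,
\[
\PP\big(N_r(s,X_s)>1+\lambda\big)\le Ch+C/(h\lambda).
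\]
For $\lambda\ge1$, the choice $h=s\lambda^{-1/2}$ gives the tail bound $C_{(s)}\lambda^{-1/2}$, which proves the claim.
\end{proof}

We can now pass to the limit.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $s_0=s/2$. Let $X^\eta$ be the regularized optimal trajectory started from $X_{s_0}$ at time $s_0$, with associated processes $Y^\eta,Z^\eta,\alpha^\eta,q^\eta$. By Proposition \ref{prop:reg} if $s>0$, and by Lemma \ref{lem:N}(1) if $s=0$, we have $\E q^\eta_s\le CM$.

\emph{Identification of the limit.} By \eqref{eq:near}, Proposition \ref{prop:stab} applies at time $s_0$, with the given control $\alpha$ as competitor and $\eps=C\eta$. Take $\delta=\eta^{1/3}\ge\sqrt\eta$ and $\lambda=\eta^{-1/6}$. Using $1\wedge x\le x^{1/3}$ and Lemma \ref{lem:N}, we bound the right-hand side of \eqref{eq:stabeta} by $C\eta^{1/3}+C_{(s)}\eta^{\theta/18}$. The regularized state of $\alpha$ is $O(\eta)$-close to $X$ in $\cS^2$. Therefore, as $\eta\to0$,
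\begin{equation}\label{eq:conv}
\sup_{s_0\le t\le T}|X^\eta_t-X_t|+\int_{s_0}^T|\alpha^\eta_t-\alpha_t|^2\,\dd t\longrightarrow0\quad\text{in probability}.
\end{equation}
By \eqref{eq:foc} and boundedness, $Y^\eta\to Y$ in $\cH^2$ and $Y^\eta_T\to Y_T$ in $L^2$. The processes $Z^\eta$ and $\drift Y^\eta$ are bounded in $\cH^2$. Passing to weak limits in the backward equation, we see that every weak limit point of $Z^\eta$ is the volatility of $Y$. Thus $Z^\eta\rightharpoonup(Z,0)$ in $\cH^2$, where $0$ stands for the auxiliary columns.

By Proposition \ref{prop:reg}, the triples $(Z^\eta_s,\drift Z^\eta,\vol Z^\eta)$ are bounded in the reflexive space $L^2(\cF_s)\times L^{8/7}(\dd t\otimes\dd\PP)\times\cH^{3/2}$ over $[s,T]$. The linear map that sends a triple to the corresponding It\^o process is bounded into $\cS^{8/7}$. A weak limit point therefore defines an It\^o process equal to $(Z,0)$ a.e. The quantities estimated in Proposition \ref{prop:reg} are convex functions of the triple, and they are lower semicontinuous by Fatou's lemma. Hence their bounds pass to the weak limit. Averaging over the auxiliary Brownian motion preserves these bounds and yields an It\^o process on the original space.

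This proves the moment bounds for $Z$ and the bounds for $\cV_s(Z)$, with $C_{(p)}=C(2-p)^{-1/p}$ for $p<2$. The increment bound in Item (\ref{it:mom}) follows from \eqref{eq:fbsde}, Lemma \ref{lem:basic} and Doob's inequality.

\emph{Estimates along a partition.} The drift of $Z$ contributes at most $C|\pi|^{1/2}\int_s^T|\drift Z|\,\dd t$ to $R_\pi(Z)$. Let $\Gamma=\vol Z$, and let $k_t=\mathbf 1_{[t,t_{i+1})}\in L^2(s,T)$ for $t\in[t_i,t_{i+1})$. The function
\[
r\longmapsto\sum_i\mathbf 1_{[t_i,t_{i+1})}(r)\int_{t_i}^r\Gamma_t\,\dd W_t
\]
is the $L^2(s,T)$-valued stochastic integral $\int_s^Tk_t\Gamma_t\,\dd W_t$, and $\|k_t\|_{L^2}^2\le|\pi|$. The increments from $r$ to $t_{i+1}$ are represented in the same way, with $k_t=\mathbf 1_{[t_i,t)}$. The Burkholder--Davis--Gundy inequality in Hilbert space gives
\[
\|R_\pi(Z)\|_{L^p}\le C|\pi|^{1/2}\|\cV_s(Z)\|_{L^p},\qquad1\le p\le2 .
\]
This proves \eqref{eq:mainp}. Since $\bar Z^\pi$ is a projection, it also proves Item (\ref{it:2}).

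For \eqref{eq:mainlog}, let $x=\|Z-\bar Z^\pi\|_{\cH^2}$. Take $p\in[3/2,2)$, with conjugate exponent $p'$, and let $\vartheta=4/p-2$. Item (\ref{it:mom}) and Jensen's inequality give $\|Z-\bar Z^\pi\|_{\cH^4}\le CM^{1/4}$. By orthogonality, H\"older's inequality and interpolation between $\cH^2$ and $\cH^4$,
\begin{align*}
x^2=\sum_i\E\int_{t_i}^{t_{i+1}}\la Z_t-\bar Z^\pi_t,Z_t-Z_{t_i}\ra\,\dd t
&\le\|Z-\bar Z^\pi\|_{\cH^{p'}}\|R_\pi(Z)\|_{L^p}\\
&\le Cx^{1-\vartheta}M^{1/2+\vartheta/4}(2-p)^{-1/p}|\pi|^{1/2}.
\end{align*}
Choosing $2-p=1/\log(e^2+1/|\pi|)$ gives \eqref{eq:mainlog}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
By \eqref{eq:Jeta} and \eqref{eq:near}, $J^\eta_0(\xi_0,\alpha')\le\E u(0,\xi_0)+2\eps$ for small $\eta$. Let $\lambda\ge1$. Proposition \ref{prop:stab} with $\delta=\lambda\sqrt\eps$ and Lemma \ref{lem:N}(1) give, in the regularized dynamics,
\[
\PP\big(\dist_0(\alpha',\alpha^\eta)>3\lambda^2\sqrt\eps\big)\le C\lambda^{-2}+C\lambda^{-\theta}.
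\]
Letting $\eta\to0$ and using \eqref{eq:conv}, we get $\PP(\dist_0(\alpha',\alpha)>4\lambda^2\sqrt\eps)\le C\lambda^{-\theta}$. This is the first estimate, with $\gamma=\theta/2$.

Since $\alpha$ and $b$ are bounded, \eqref{eq:verif} shows that $|\alpha'-\alpha|\le C+|a|$ for a process $a$ with $\|a\|_{\cH^2}^2\le C\eps$. Splitting according to whether $\dist_0(\alpha',\alpha)\le\lambda\sqrt\eps$ gives
\[
\E[\dist_0(\alpha',\alpha)^2]\le C\|\alpha'-\alpha\|_{\cH^2}^2\le C(\lambda^2\eps+\eps+\lambda^{-\gamma}).
\]
The second estimate follows with $\lambda=\max(1,\eps^{-1/3})$.
\end{proof}

We close this section with what the argument leaves open. The bracket condition (H.\ref{H2}) is used only for the term $\sum_l\Lambda_l(D\sigma_k\,\sigma_l-D\sigma_l\,\sigma_k)$ in \eqref{eq:AGamma}. In general this term contains third derivatives of $u$ that are not controlled by $\vol Z$. We do not know whether the logarithm in \eqref{eq:mainlog} is needed without (H.\ref{H2}). Also, the failure for $p>2$ in Proposition \ref{prop:ex}(2) occurs at the initial time, and we have not determined the best exponent on $[s,T]$ for $s>0$.

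\appendix

\section{Proof of Corollary \ref{cor:mfc}}\label{app:mfc}

That minimizers of $\cJ$ are equilibria of a potential game is a classical principle \cite{LL,BC}. We give a proof in the present setting. Let $X$ be the state of $\alpha$, and let $J$ be the cost \eqref{eq:cost} with $\ell=\ell_0+f$ and the flow $(\PP_{X_t})$ frozen. For a control $\alpha'$ with state $X'$, let $\bar\Delta=\sup_t|X'_t-X_t|$. The definition of the linear derivative and the Lipschitz continuity of $Df,Dg$ in the measure give
\begin{equation}\label{eq:lin}
\big|\cJ(\alpha')-\cJ(\alpha)-\big(J(\alpha')-J(\alpha)\big)\big|\le C\|\bar\Delta\|_{L^2}\|\bar\Delta\|_{L^1}.
\end{equation}

(1) Suppose first that $\alpha'=\alpha$ on $[0,s]$ for some $s>0$. Use $W_s$ to partition $\Omega$ into events $O_1,\dots,O_N\in\cF_s$ of probability $1/N$. Let $\alpha^j$ equal $\alpha'$ on $O_j$ and $\alpha$ elsewhere. Its state equals $X'$ on $O_j$ and $X$ elsewhere. By \eqref{eq:lin} and the Cauchy--Schwarz inequality,
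\[
0\le\sum_{j=1}^N\big(\cJ(\alpha^j)-\cJ(\alpha)\big)\le J(\alpha')-J(\alpha)+CN^{-1/2}\|\bar\Delta\|_{L^2}^2 .
\]
Letting $N\to\infty$ gives $J(\alpha')\ge J(\alpha)$. Such controls $\alpha'$ are dense in $\cH^2$ and $J$ is continuous, so $\alpha$ minimizes $J$. By the necessary part of the stochastic maximum principle, the adjoint pair $(Y,Z)$ satisfies $Y+\p_a\ell(t,X,\alpha)=0$. Thus $(X,Y,Z)$ is an optimal solution.

(2) Let $\bar\alpha_t=\p_yH(t_i,X_{t_i},Y_{t_i})$ on $[t_i,t_{i+1})$. The function $\p_yH$ is determined by $\ell_0$. It is Lipschitz in $(x,y)$, and $1/2$-H\"older in $t$ for $|y|\le K$. Lemma \ref{lem:basic} gives
\[
\sum_i\sup_{t_i\le t\le t_{i+1}}\E\big[|X_t-X_{t_i}|^2+|Y_t-Y_{t_i}|^2\big]\le C,
\]
so $\|\bar\alpha-\alpha\|^2_{\cH^2}\le C|\pi|$. Using convexity of $\Phi$ and $\Psi$, the choice of $\alpha^\pi$, and then \eqref{eq:lin} and \eqref{eq:expand}, we obtain
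\[
J(\alpha^\pi)-J(\alpha)\le\cJ(\alpha^\pi)-\cJ(\alpha)\le\cJ(\bar\alpha)-\cJ(\alpha)+|\pi|\le C|\pi| .
\]
Theorem \ref{thm:stab} completes the proof. \qed

\section{Proof of Proposition \ref{prop:ex}}\label{app:ex}

Let $g_0:\R\to\R$ be smooth and concave, with $g_0(x)=-|x|$ for $|x|\ge1$. In all three examples, $H=-|y|^2/2$.

(1) Take $\sigma=0$, $g=g_0$ and $\xi_0$ uniform on $[-1,1]$. Let $Y_t=\E_t[\operatorname{sign}W_1]$ and $X_t=\xi_0-\int_0^tY_r\,\dd r$. Then $|X_1|\le2$ and $X_4=X_1-3Y_1$, so $g_0'(X_4)=Y_1=Y_4$. Together with the martingale integrand $Z$ of $Y$, this is a solution to \eqref{eq:fbsde}.

A Gaussian computation gives $\E|Z_t|^2=c(1-t^2)^{-1/2}$ for $t<1$, and $Z_t=0$ for $t>1$. This is the familiar singularity of a digital terminal condition (cf.\ \cite{GM}), here produced by smooth coefficients. If $[1-h,1+h]$ is an interval of $\pi$ and $|\pi|=2h$, then
\[
\E\int_{1-h}^{1+h}|Z_t-\bar Z^\pi_t|^2\,\dd t\ge\frac12\,\E\int_{1-h}^1|Z_t|^2\,\dd t\ge c\sqrt h .
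\]
By Theorem \ref{thm:main}, this solution is not optimal.

(2) Let $\chi\in C_c^\infty((0.9,2.5))$ equal $1$ near $[1,2]$, and put $\varsigma(x)=c_0\sum_{j\ge1}e^{-j^2}\chi(4^jx)$ with $c_0>0$ small. This function is smooth with bounded derivatives. On $I_j=[4^{-j},2\cdot4^{-j}]$ we have $\varsigma'=0$ and $\varsigma^2=\eps_j\coloneqq c_0^2e^{-2j^2}$. Take $\sigma(x)=(0,\varsigma(x_1))^*$ and $g(x)=g_0(x_2)$. Let $\xi_0=(\xi^{(1)},\xi^{(2)})$ be uniform on $(\bigcup_jI_j)\times[-1,1]$.

We first show that controlling the first coordinate does not lower the cost. For a control $(a^{(1)},a^{(2)})$, the identity $\varsigma'(\xi^{(1)})=0$ gives
\[
\sup_t\Big|\varsigma\Big(\xi^{(1)}+\int_0^ta^{(1)}_r\dd r\Big)-\varsigma(\xi^{(1)})\Big|\le\frac T2\|\varsigma''\|_\infty\int_0^T|a^{(1)}_t|^2\,\dd t .
\]
We use $|g_0'|\le1$ and the Burkholder--Davis--Gundy inequality in $L^1$. If $c_0$ is small, replacing $a^{(1)}$ by $0$ changes the expected terminal cost by at most $\frac12\E\int_0^T|a^{(1)}_t|^2\dd t$. Hence $J(a^{(1)},a^{(2)})\ge J(0,a^{(2)})$.

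On $\{\xi^{(1)}\in I_j\}$ we are left with a one-dimensional problem with volatility $\sqrt\eps$, where $\eps=\eps_j$. Its value function is given by the Cole--Hopf formula
\[
u_\eps(t,x)=-\eps\log\E\exp\big(-g_0(x+\sqrt\eps\,W_{T-t})/\eps\big),\qquad|\p_xu_\eps|\le1 .
\]
By verification, an optimal solution is given on this event by $X^{(1)}=\xi^{(1)}$ and
\[
\dd X^{(2)}_t=-\p_xu_\eps\,\dd t+\sqrt\eps\,\dd W_t,\qquad Y_t=(0,\p_xu_\eps)^*,\qquad Z_t=(0,\sqrt\eps\,\p^2_{xx}u_\eps)^*,
\]
with derivatives evaluated at $(t,X^{(2)}_t)$.

We have $|e^{-g_0(x)/\eps}-2\cosh(x/\eps)|\le2e^{1/\eps}$. For $t\le1$, the expectation in the Cole--Hopf formula therefore equals $2e^{(T-t)/(2\eps)}(\cosh(x/\eps)+r_\eps(t,x))$, where $|\eps^i\p_x^ir_\eps|\le Ce^{-1/(2\eps)}$ for $i=0,1,2$. Consequently,
\begin{equation}\label{eq:layer}
\sup_{t\le1,\;x\in\R}\big|\eps\,\p^2_{xx}u_\eps(t,x)+\cosh^{-2}(x/\eps)\big|\longrightarrow0\qquad\text{as }\eps\to0 .
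\end{equation}
For $t\le1$, the support of the law of $X_t$ contains $I_j\times[-1,1]$ for every $j$. By \eqref{eq:layer}, a Lipschitz function $v$ with $Y_t=v(X_t)$ would have Lipschitz constant at least $c/\eps_j$ for all large $j$, which is impossible.

On the event
\[
O_j=\Big\{\xi^{(1)}\in I_j,\ |\xi^{(2)}|\le\eps_j,\ \sup_{t\le\eps_j}|W_t|\le\sqrt{\eps_j}\Big\},
\]
we have $|X^{(2)}_t|\le3\eps_j$ for $t\le\eps_j$. For large $j$, \eqref{eq:layer} then gives $|Z_t|\ge c\eps_j^{-1/2}$ at these times. Since $\PP(O_j)\ge c4^{-j}\eps_j$,
\[
\E|Z_0|^p\ge c4^{-j}\eps_j^{1-p/2},\qquad\E\int_0^T|Z_t|^{2p}\,\dd t\ge c4^{-j}\eps_j^{2-p},
\]
with $c$ depending on $p$. Both lower bounds tend to infinity with $j$ when $p>2$. As $Y$ is a bounded martingale, $Z\in\cH^p$ for all $p$, so $Z_0\notin L^p$ forces $R_\pi(Z)\notin L^p$. Finally, $Z$ has continuous paths. Hence $h^{-1/2}(Y_h-Y_0)$ converges in law to $Z_0$ times an independent standard normal variable, and Fatou's lemma gives the last assertion.

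(3) Keep the coefficients of (2), but take $\xi^{(2)}=0$ and $\PP(\xi^{(1)}\in I_j)$ proportional to $j^{-2}$. The same formulas define an optimal solution, and now $\PP(O_j)\ge cj^{-2}$. At $t=\eps_j$, for large $j$, we get $\E|Z_t|^2\ge cj^{-2}\eps_j^{-1}\ge c/(t\log(1/t))$. \qed

\end{document}
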